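# A Dimension-free Iteration Bound for a Smoothing Method for Second-order Cone Programming from an Arbitrary Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a smoothing Newton method for second-order cone programming, built on the Chen-Harker-Kanzow-Smale function, that uses one matrix factorization and one line search per iteration. Assume only that the optimality conditions have a solution. From any starting point, the method reduces the residuals and the smoothing variable by a factor $\varepsilon$ in $O(\sqrt{1+\Gamma}\,\ln(1/\varepsilon))$ iterations. The constant is absolute, and $\Gamma$ is a relative error of the starting point that the method does not need to know. A sufficiently large cold start on $n$ cones has $\Gamma=O(n)$. A warm start, built from a strictly complementary guess and an upper bound on its error, has a $\Gamma$ controlled by the relative errors in the individual cones, however large $n$ is. An example with one cone shows that the exponent of $\Gamma$ is sharp for this method. The upper bounds hold for all solvable monotone linear complementarity problems over symmetric cones.

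**Keywords:** second-order cone programming, smoothing method, smoothing variable, warm start, iteration complexity.

## 1. Introduction

Let $K=K_1\times\cdots\times K_n$ be a product of second-order cones. The second-order cone programming (SOCP) problem and its dual [1] are

$$(P)\ \ \min\{c^Tx: Ax=b,\ x\in K\},\qquad (D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\in K\}.$$

With $M=\{(x,s):Ax=b,\ c-s\in\operatorname{range}A^T\}$, their optimality conditions read

$$(x,s)\in M,\qquad x,s\in K,\qquad x\circ s=0. \tag{1}$$

We study (1) more generally. The set $K$ is the cone of squares of a Euclidean Jordan algebra $J$ of rank $r$. The set $M\subset J\times J$ is an affine subspace of dimension $\dim J$ that is *monotone*:

$$\langle x-x',s-s'\rangle\ge0\quad\text{for all }(x,s),(x',s')\in M.$$

This covers SOCP, where $r\le 2n$, as well as linear, convex quadratic and semidefinite programming. **Our only further assumption is that (1) has a solution $(x^*,s^*)$.** Arithmetic is exact.

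The attraction of smoothing methods is that they may start anywhere [3, 4]. Chi and Chen [4] treated the parameter of the Chen-Harker-Kanzow-Smale (CHKS) function as a variable and obtained a method with one linear system and one line search per iteration. They proved that its accumulation points are solutions. Dai, Diao, Liu and Zhang [6] recently gave a smoothing Newton method with the bound $O(\sqrt r\ln(1/\varepsilon))$ under strict feasibility.

The freedom to start anywhere is most useful when a good guess is available, and these results do not say how much such a guess saves. There is a large literature on warm starts for interior point methods, for instance [5, 9, 12, 19, 22]. The guarantees known to us either reduce the logarithmic factor or cover perturbations that a few Newton steps can absorb. Otherwise a power of $r$ remains.

We show that this power of $r$ can be replaced by a measure of the error of the starting point. The CHKS function assigns to any input an interior pair $(x^0,s^0)$. Let $P$ denote the quadratic representation, and put

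$$z=P\big((x^0)^{-1/2}\big)x^*+P\big((s^0)^{-1/2}\big)s^*,\qquad \Gamma=\sum_{i=1}^r(\sqrt{z_i}-1)^2, \tag{2}$$

where $z_1,\dots,z_r$ are the spectral values of $z$. For linear programming, $z_i=x_i^*/x_i^0+s_i^*/s_i^0$. Any solution may be used in (2). Our results are as follows.

(i) From every starting point, $O(\sqrt{1+\Gamma}\ln(1/\varepsilon))$ iterations reduce the residuals and the smoothing variable by the factor $\varepsilon\le1/2$. The constant is absolute (Theorem 3.4).

(ii) From a sufficiently large multiple of the unit element, the bound is $O(\sqrt r\ln(1/\varepsilon))$ (Corollary 4.1). The method then follows the usual infeasible central path. The classical bound for such methods is $O(r\ln(1/\varepsilon))$ [11, 14, 18], and the square root is usually obtained by passing to a self-dual embedding [21].

(iii) For SOCP, suppose that we have a guess of $x^*-s^*$ with nonzero spectral values and an upper bound on its total error. If its relative error in the $i$-th cone is $\delta_i$, then a suitable start has $\Gamma=O(1+\sum_i\min\{\delta_i^2,\delta_i\})$ (Theorem 4.2). For example, let the guess be wrong by a bounded relative amount in $\nu$ cones, and let $\sum\delta_i^2=O(1)$ over the others. Then $O(\sqrt{1+\nu}\ln(1/\varepsilon))$ iterations suffice, without knowing which cones are wrong. Corollary 4.3 covers guesses with zero spectral values. For a prescribed absolute accuracy, $n$ appears only inside the logarithm.

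(iv) On a fixed problem with one cone, there are starting points with arbitrarily large $\Gamma$ from which the method needs at least $\sqrt\Gamma/5$ iterations (Theorem 4.4). We claim no lower bound for other methods.

Several ideas are borrowed. The line search is of the kind introduced by Mizuno, Todd and Ye [15]. The link between the CHKS function and centered pairs is standard [13], and Newton steps from exactly centered pairs also occur in [17]. In linear programming, the central path is known to be nearly straight where each variable is either nearly constant or nearly proportional to the gap [2, 20]. Nesterov and Nemirovski [16] bounded the length of a primal central path through the increase of the barrier and the Cauchy-Schwarz inequality. Dvurechensky and Nesterov [7] obtained a related dimension-free bound for self-concordant functions with an interior minimizer.

The full barrier is unsuitable here, because its primal-dual increase is $r\ln(1/\varepsilon)$ even when the path is a straight line. The new ingredient is the potential (13). It contains one principal minor of $x$ and the complementary minor of $s$, and its total increase is controlled by $\Gamma$.

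Section 2 presents the algorithm and shows that it is well defined. Section 3 proves the iteration bound, and Section 4 applies it to cold and warm starts.

We write $K^0$ for the interior of $K$, $e$ for the unit element, and $x\preceq y$ for $y-x\in K$. The inner product is $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, with norm $\|\cdot\|$. On a second-order cone of dimension at least two it equals $2x^Ty$. Cones of dimension one are included by rescaling their dual variables. The largest absolute spectral value of $x$ is $\|x\|_\infty$. Finally, $\omega(a)=a-1-\ln a\ge0$ for $a>0$.

## 2. Preliminaries and Algorithm

We use the following standard facts [8]. Let $L_ay=a\circ y$ and $P(a)=2L_a^2-L_{a^2}$.

- The operator $P(a)$ is self-adjoint and maps $K$ into $K$. Moreover, $P(P(a)y)=P(a)P(y)P(a)$ and $\det(P(a)y)=(\det a)^2\det y$. For invertible elements, $(P(a)y)^{-1}=P(a)^{-1}y^{-1}$.
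- On the Peirce spaces of a Jordan frame of $a$, the operators $L_a$ and $P(a)$ act as the scalars $(a_i+a_j)/2$ and $a_ia_j$. In particular, $\|a\circ y\|\le\|a\|_\infty\|y\|$.
- Orthogonal elements of $K$ have a common Jordan frame.
- For an idempotent $f$, the operator $P(f)$ is the orthogonal projection onto a subalgebra $J_f$ with unit $f$ and rank $\operatorname{tr}f$.
- On $K^0$, the gradient of $\ln\det x$ is $x^{-1}$, and the derivative of $x^{-1}$ is $-P(x)^{-1}$.

For $x\in K^0$ put $\|h\|_x=\|P(x^{-1/2})h\|$. This norm is unchanged when the same invertible $P(a)$ is applied to $x$ and $h$. Scaling $y$ to $e$ therefore shows that, for $x,y\in K^0$,

$$x\preceq\gamma y\quad\Longrightarrow\quad\|h\|_y\le\gamma\|h\|_x. \tag{3}$$

For $x,x'\in K^0$, the spectral values $\lambda_1\ge\dots\ge\lambda_r$ of $P(x^{-1/2})x'$ are called the *spectral values of $x'$ relative to $x$*. They are the roots of $\det(x'-\lambda x)$. Exchanging $x$ and $x'$, or inverting both, replaces them by their reciprocals. Hence, if $s=tx^{-1}$ and $s'=\tau t(x')^{-1}$, then

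$$\langle x-x',s-s'\rangle=-t\sum_{i=1}^r\Big(\lambda_i+\frac{\tau}{\lambda_i}-1-\tau\Big). \tag{4}$$

We take $t=\mu^2>0$ as the smoothing variable and write the CHKS function [10] as

$$\phi(x,s,t)=x+s-\sqrt{(x-s)^2+4te}.$$

The *centered pair* of $(x,s,t)$ is

$$\hat x=x-\tfrac12\phi(x,s,t),\qquad \hat s=s-\tfrac12\phi(x,s,t).$$

A spectral decomposition of $x-s$ shows that $\hat x\in K^0$ and $\hat s=t\hat x^{-1}$.

Given an initial pair $(x^0,s^0)$, let

$$M_\theta=M+\theta\,(x^0-x^*,\,s^0-s^*).$$

Any point of $M$ may replace $(x^*,s^*)$ here. Thus $M_\theta$ is the set of pairs whose residual in the linear equations is $\theta$ times the initial residual. Finally, put

$$q_\tau(d)=(d-e)\circ(d-\tau e),\qquad\beta=1/50.$$

**Algorithm 2.1**

**Step 0** Take any $(x,s)\in J\times J$, $\mu_0>0$ and $\varepsilon\in(0,1/2]$. Put $t_0=\mu_0^2$, and let $(x^0,s^0)$ be the centered pair of $(x,s,t_0)$. Set $\theta_0=1$ and $j=0$.

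**Step 1** If $\theta_j=\varepsilon$, stop.

**Step 2** As a function of $\tau$, compute $(x(\tau),s(\tau))=(x^j+\Delta x,\,s^j+\Delta s)$ from the linear system

$$(x(\tau),s(\tau))\in M_{\tau\theta_j},\qquad \phi'(x^j,s^j,t_j)\big(\Delta x,\Delta s,(\tau-1)t_j\big)=-\phi(x^j,s^j,t_j). \tag{5}$$

**Step 3** Let $(\hat x,\hat s)$ be the centered pair of $(x^j,s^j,t_j)$, and put $d(\tau)=P(\hat x^{-1/2})x(\tau)$. Let $\tau_j$ be the smallest $\tau\in[\varepsilon/\theta_j,1]$ with

$$\|q_\tau(d(\tau))\|\le\beta\tau. \tag{6}$$

**Step 4** Put $(x^{j+1},s^{j+1})=(x(\tau_j),s(\tau_j))$, $\theta_{j+1}=\tau_j\theta_j$ and $t_{j+1}=\theta_{j+1}t_0$. Increase $j$ by one and return to Step 1.

**Remark** For SOCP, the first condition in (5) is

$$A\Delta x=(\tau-1)(Ax^j-b),\qquad A^T\Delta y+\Delta s=(\tau-1)(A^Ty^j+s^j-c),$$

with $y^0$ arbitrary. The matrix of (5) does not depend on $\tau$, and the right-hand side is affine in $\tau$. So Step 2 needs one factorization and two right-hand sides, and Step 3 solves a scalar polynomial inequality of degree at most four.

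Apart from the centering in Step 0, the method differs from that of [4] in three ways. The residuals decrease in proportion to $\mu^2$, the equation for $\phi$ is not damped, and the line search uses a scaled norm. The iterates turn out to be interior, so the method can also be viewed as an infeasible interior point method.

For $x\in K^0$ define the proximity measure

$$\pi(x,s,t)=\|P(x^{1/2})s/t-e\|=\|s/t-x^{-1}\|_{x^{-1}}.$$

**Lemma 2.1** System (5) has a unique solution. With $G=P(\hat x^{1/2})$ and $d=d(\tau)$, it satisfies

$$x(\tau)=Gd,\qquad s(\tau)=t_jG^{-1}\big((1+\tau)e-d\big). \tag{7}$$

If $\tau\in(0,1]$ satisfies (6), then $x(\tau),s(\tau)\in K^0$, $x(\tau)\preceq2\hat x$ and $\pi(x(\tau),s(\tau),\tau t_j)\le\beta$.

**Proof** We have $\phi=2(x-\hat x)=2(s-\hat s)$. The second equation in (5) therefore says that $x(\tau)=\hat x+D\hat x$ and $s(\tau)=\hat s+D\hat s$, where $D$ is the derivative along the step. Differentiating $\hat s=t\hat x^{-1}$ gives

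$$D\hat s=(\tau-1)t_j\hat x^{-1}-t_jG^{-2}D\hat x,$$

and (7) follows. The second equation in (5) expresses $x(\tau)+s(\tau)$ as an affine function of $x(\tau)-s(\tau)$. Its solution set thus has dimension $\dim J$ and consists of all pairs of the form (7).

A direction $(Gh,-t_jG^{-1}h)$ of this set has inner product $-t_j\|h\|^2$ between its components. By monotonicity it is parallel to $M$ only if $h=0$. The two affine sets in (5) have complementary dimensions, so they meet in exactly one point.

Put $d'=(1+\tau)e-d$. Then $d$ and $d'$ share a frame, and $d\circ d'=\tau e-q_\tau(d)$. Under (6), corresponding spectral values of $d$ and $d'$ have a positive product and the sum $1+\tau$. They therefore lie in $(0,2)$. By scale invariance,

$$\pi(x(\tau),s(\tau),\tau t_j)=\|d\circ d'/\tau-e\|\le\beta.\qquad∎$$

**Lemma 2.2** For each $\theta\in(0,1]$ there is a unique $(X(\theta),S(\theta))\in M_\theta$ with $X(\theta)\in K^0$ and $S(\theta)=\theta t_0X(\theta)^{-1}$. It depends continuously on $\theta$.

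**Proof** Uniqueness follows from monotonicity and (4) with $\tau=1$. At $\theta=1$ the solution is $(x^0,s^0)$. The Jacobian of the defining equations is nonsingular, by the argument in Lemma 2.1. The solution therefore extends continuously to a maximal interval $(\bar\theta,1]$.

The pair $(\bar X,\bar S)=\theta(x^0,s^0)+(1-\theta)(x^*,s^*)$ lies in $M_\theta$. Monotonicity gives

$$\langle X,\bar S\rangle+\langle\bar X,S\rangle\le r\theta t_0+\langle\bar X,\bar S\rangle. \tag{8}$$

Suppose that $\bar\theta>0$. Since $\bar X\succeq\theta x^0$ and $\bar S\succeq\theta s^0$, both $X$ and $S$ stay bounded as $\theta\downarrow\bar\theta$. Hence $X$ stays in a compact subset of $K^0$, and an accumulation point solves the equations at $\bar\theta$. The implicit function theorem and uniqueness extend the solution further, which is a contradiction. ∎

**Lemma 2.3** Let $(x,s)\in M_\theta$, $x\in K^0$, $t=\theta t_0$ and $\pi(x,s,t)\le\beta$. Let $(\hat x,\hat s)$ be the centered pair of $(x,s,t)$. Then

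$$\|\hat x-x\|_x\le\tfrac1{49},\qquad\|\hat x-X(\theta)\|_{X(\theta)}\le\tfrac1{24}.$$

**Proof** Both $y=\hat x$ and $y=X(\theta)$ satisfy $\langle y-x,\,ty^{-1}-s\rangle\ge0$. The first does so because $\hat x-x=\hat s-s$, and the second by monotonicity.

Put $\tilde y=P(x^{-1/2})y$ and $\eta=\|\tilde y-e\|$. The inequality gives

$$\frac{\eta^2}{1+\eta}\le\langle\tilde y-e,\,e-\tilde y^{-1}\rangle\le\langle\tilde y-e,\,e-P(x^{1/2})s/t\rangle\le\beta\eta.$$

So $\eta\le1/49$ in both cases. Thus $\|\hat x-X(\theta)\|_x\le2/49$ and $x\preceq\frac{49}{48}X(\theta)$. Now apply (3). ∎

The next lemma shows that a step is accepted whenever the relative spectral values along the path are close to the two-point set $\{1,\tau\}$. It does not matter how many are close to each of the two points.

**Lemma 2.4** Suppose that $(x^j,s^j)$ satisfies the hypotheses of Lemma 2.3 with $\theta=\theta_j$. Let $\tau\in[0.9,1]$, and let $\lambda_i$ be the spectral values of $X'=X(\tau\theta)$ relative to $X=X(\theta)$. If

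$$\sum_{i=1}^r\operatorname{dist}\big(1/\lambda_i,\{1,1/\tau\}\big)^2\le(0.02)^2, \tag{9}$$

then $\tau$ satisfies (6).

**Proof** Put $Y=P((X')^{-1/2})X$ and $\hat Y=P((X')^{-1/2})\hat x$. The spectral values of $Y$ are $1/\lambda_i$. By (9), there is $Y_0$ with spectral values in $\{1,1/\tau\}$ and $\|Y-Y_0\|\le0.02$. By (3) and Lemma 2.3,

$$\|\hat Y-Y\|\le(10/9+0.02)/24<0.05.$$

Hence $h=\hat Y-Y_0$ has norm at most $0.07$, and the spectral values $m_i$ of $\hat Y$ lie in $[0.93,\,1/\tau+0.07]$. Moreover,

$$(e-\hat Y)\circ(e-\tau\hat Y)=\big(2\tau Y_0-(1+\tau)e\big)\circ h+\tau h^2.$$

The spectral values of $2\tau Y_0-(1+\tau)e$ are $\pm(1-\tau)$. Therefore

$$\Big(\sum_i(1-m_i)^2(1-\tau m_i)^2\Big)^{1/2}\le0.1\cdot0.07+0.07^2<0.012.$$

Let $y=G^{-1}X'$, with $G$ as in Lemma 2.1. Its spectral values are $1/m_i\in[\tau-0.07,\,1.08]$. Those of $q_\tau(y)$ are $(1-m_i)(1-\tau m_i)/m_i^2$. It follows that

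$$\|q_\tau(y)\|\le0.014,\qquad\|q_\tau(y)\circ y^{-1}\|\le0.013,\qquad\|2y-(1+\tau)e\|_\infty\le0.26. \tag{10}$$

The pair (7) and the path point $(Gy,\ \tau t_jG^{-1}y^{-1})$ both lie in $M_{\tau\theta}$. By monotonicity,

$$0\le\langle d-y,\,(1+\tau)e-d-\tau y^{-1}\rangle=-\|d-y\|^2-\langle d-y,\,q_\tau(y)\circ y^{-1}\rangle.$$

So $\|d-y\|\le0.013$. Finally,

$$q_\tau(d)=q_\tau(y)+\big(2y-(1+\tau)e\big)\circ(d-y)+(d-y)^2.$$

By (10), its norm is at most $0.014+0.26\cdot0.013+0.013^2<0.018\le\beta\tau$. ∎

**Theorem 2.5** Algorithm 2.1 is well defined. Its iterates satisfy

$$(x^j,s^j)\in M_{\theta_j},\qquad x^j,s^j\in K^0,\qquad\pi(x^j,s^j,t_j)\le\beta,\qquad\langle x^j,s^j\rangle\le1.02\,\theta_j\langle x^0,s^0\rangle. \tag{11}$$

**Proof** The first three properties hold for $j=0$. Suppose that they hold for $j$. For $\tau=1$, condition (9) is trivial, so (6) holds. The set searched in Step 3 is thus nonempty and compact. Lemma 2.1 gives the three properties for $j+1$. The fourth follows from the third, because $\langle x,s\rangle=\operatorname{tr}P(x^{1/2})s$ and $\langle x^0,s^0\rangle=rt_0$. ∎

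## 3. Convergence Analysis

We begin with two inequalities for principal minors. For an idempotent $f$ write $x_f=P(f)x$. If $x\in K^0$, then $x_f$ is interior to the cone of $J_f$. We write $x_f^{-1}$ and $\det_f x_f$ for its inverse and determinant in $J_f$.

**Lemma 3.1** Let $f$ be an idempotent of trace $p$, and let $x,x'\in K^0$. Then

(i) $x_f^{-1}\preceq x^{-1}$, and hence $x_f^{-1}\preceq P(f)x^{-1}$;

(ii) $\ln\det_fx'_f-\ln\det_fx_f\le\sum_{i\le p}\ln\lambda_i$, where $\lambda_1\ge\dots\ge\lambda_r$ are the spectral values of $x'$ relative to $x$.

**Proof** Let $y=x_f^{-1}$. Since $P(y)=P(f)P(y)P(f)$, we have $P(y)x=y$. Suppose that $x=Qe$, where $Q$ is a product of quadratic representations of elements of $K^0$. Then

$$(Q^*y)^2=P(Q^*y)e=Q^*P(y)Qe=Q^*y,\qquad\operatorname{tr}Q^*y=\langle y,x\rangle=p.$$

So $Q^*y$ is an idempotent of trace $p$. Taking $Q=P(x^{1/2})$ and using $Q^*y\preceq e$ proves (i).

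For (ii), put

$$h=\ln\big(P(x^{-1/2})x'\big),\qquad Q_\sigma=P(x^{1/2})P(\exp(\sigma h/2)),\qquad 0\le\sigma\le1.$$

The curve $x(\sigma)=Q_\sigma e$ joins $x$ to $x'$ and has derivative $Q_\sigma h$. Thus

$$\frac{d}{d\sigma}\ln{\det}_f\,x(\sigma)_f=\langle g_\sigma,h\rangle,$$

where $g_\sigma=Q_\sigma^*x(\sigma)_f^{-1}$ is an idempotent of trace $p$. The inner products of $g_\sigma$ with the elements of a frame of $h$ lie in $[0,1]$ and sum to $p$. Hence $\langle g_\sigma,h\rangle\le\sum_{i\le p}\ln\lambda_i$. Integration gives (ii). ∎

The next two lemmas concern only the path of Lemma 2.2. For them we apply the scaling

$$(x,s)\mapsto\Big(P\big((x^0)^{-1/2}\big)x,\ P\big((s^0)^{-1/2}\big)s\Big).$$

It divides $\langle x,s\rangle$ by $t_0$ and preserves monotonicity and relative spectral values. After scaling, $x^0=s^0=e$ and $S(\theta)=\theta X(\theta)^{-1}$. The solution becomes an orthogonal pair $\xi,\zeta\in K$ with $\xi+\zeta=z$, where $z$ is given by (2).

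Using a common frame of $\xi$ and $\zeta$, choose idempotents $f$ and $f'=e-f$ with $\xi=z_f$ and $\zeta=z_{f'}$. Put $p=\operatorname{tr}f$. Along the path define

$$U=X_f+S_{f'}\in K^0,\qquad V=S_f+X_{f'}\in K^0, \tag{12}$$

$$F(\theta)=\operatorname{tr}U-r-\ln\det U+\langle e-z,\,V-\theta e\rangle. \tag{13}$$

The function $F$ is continuous, and $F(1)=0$. We will use the identities

$$\operatorname{tr}X+\operatorname{tr}S=\operatorname{tr}U+\operatorname{tr}V,\qquad\langle\xi,S\rangle+\langle\zeta,X\rangle=\langle z,V\rangle. \tag{14}$$

**Lemma 3.2** The function $F$ is nonincreasing on $(0,1]$. If $\tau\in[0.9,1]$ and

$$(1-\tau)\big(F(\tau\theta)-F(\theta)\big)\le1/4000,$$

then (9) holds.

**Proof** Let $\tau\in(0,1]$ and $\alpha=1-\tau$. Primes on path quantities denote their values at $\tau\theta$. By (14),

$$T:=\langle e-\xi,S\rangle+\langle e-\zeta,X\rangle=\operatorname{tr}U+\langle e-z,V\rangle.$$

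Put $C=\langle e-\xi,e-\zeta\rangle=r-\operatorname{tr}z$. Then $F=T-\theta C-r-\ln\det U$.

The pair $(X-\theta(e-\xi),\,S-\theta(e-\zeta))$ lies in $M$, and so does its counterpart at $\tau\theta$. Monotonicity gives

$$0\le\langle X-X',S-S'\rangle+\alpha\theta(T'-T)+\alpha^2\theta^2C.$$

Dividing by $\theta$ and using (4), we obtain

$$\sum_i\Big(\lambda_i+\frac\tau{\lambda_i}-1-\tau\Big)\le\alpha\big(F(\tau\theta)-F(\theta)\big)+\alpha\ln\frac{\det U'}{\det U}. \tag{15}$$

Set $\rho_i=\lambda_i$ for $i\le p$ and $\rho_i=\tau/\lambda_i$ for $i>p$. The latter are the $r-p$ largest spectral values of $S'$ relative to $S$. Apply Lemma 3.1(ii) to $(X,X',f)$ and to $(S,S',f')$. This gives

$$\ln(\det U'/\det U)\le\sum_i\ln\rho_i.$$

The left side of (15) is unchanged when each $\lambda_i$ is replaced by $\rho_i$. Hence

$$\begin{aligned}\alpha\big(F(\tau\theta)-F(\theta)\big)&\ge\sum_i\Big(\rho_i+\frac\tau{\rho_i}-1-\tau-\alpha\ln\rho_i\Big)\\&=\sum_i\big(\omega(\rho_i)+\tau\,\omega(1/\rho_i)\big)\ \ge\ \tau\sum_i\frac{(\rho_i-1)^2}{\rho_i}.\end{aligned}$$

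This proves that $F$ is nonincreasing.

Under the stated hypothesis, $\sum_i(\rho_i-1)^2/\rho_i\le1/3600$. So every $\rho_i$ and $1/\rho_i$ is at most $1.02$. The left side of (9) is then at most

$$\sum_{i\le p}\Big(\frac1{\rho_i}-1\Big)^2+\frac1{\tau^2}\sum_{i>p}(\rho_i-1)^2\le\frac{1.02}{0.81\cdot3600}<(0.02)^2.\qquad∎$$

**Lemma 3.3** Let $\kappa$ be the number of indices with $z_i<1/4$. For $\theta\in(0,1]$,

$$F(\theta)\le2\sum_{i=1}^r\omega\Big(\frac\theta2+\Big(1-\frac\theta2\Big)z_i\Big)\le6\Gamma+2\kappa\ln\frac2\theta.$$

**Proof** By Lemma 3.1(i), $S_f\succeq\theta X_f^{-1}$ and $X_{f'}\succeq\theta S_{f'}^{-1}$. Thus $W=V-\theta U^{-1}$ belongs to $K$.

Put $\bar z=\theta e+(1-\theta)z$. In the scaled variables, the pair in (8) is $\bar X=\theta e+(1-\theta)\xi$, $\bar S=\theta e+(1-\theta)\zeta$. By (14), inequality (8) becomes

$$\theta\operatorname{tr}U+\langle\bar z,V\rangle\le\theta(r+\operatorname{tr}\bar z).$$

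Since $\bar z\succeq\theta e$, this yields

$$B:=r-\operatorname{tr}U+\langle\bar z,\,e-U^{-1}\rangle\ \ge\ \langle\bar z,W\rangle/\theta\ \ge\ \operatorname{tr}W\ \ge\ 0.$$

In particular, $\langle e-z,W\rangle\le\operatorname{tr}W\le2B$.

Let $y=\frac\theta2e+(1-\frac\theta2)z$, so that $2y=2\bar z-\theta(e-z)$. Substituting $V=\theta U^{-1}+W$ in (13) gives

$$\begin{aligned}F(\theta)&\le\operatorname{tr}U-r-\ln\det U-\theta\langle e-z,\,e-U^{-1}\rangle+2B\\&=r-\operatorname{tr}U-\ln\det U+2\langle y,\,e-U^{-1}\rangle\\&\le2\big(\operatorname{tr}y-\ln\det U-\langle y,U^{-1}\rangle\big)\\&\le2\big(\operatorname{tr}y-r-\ln\det y\big).\end{aligned}$$

The last two steps apply $\omega\ge0$ to the spectral values of $U$ and of $P(U^{-1/2})y$, respectively. This is the first claimed inequality.

Each $y_i$ lies between $z_i$ and $1$. If $z_i<1/4$, then $\omega(y_i)\le-\ln y_i\le\ln(2/\theta)$. If $z_i\ge1/4$, then

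$$\omega(y_i)\le\omega(z_i)=(\sqrt{z_i}-1)^2+2\omega(\sqrt{z_i})\le3(\sqrt{z_i}-1)^2,$$

because $\omega(a)\le(a-1)^2$ for $a\ge1/2$. Summing gives the second inequality. ∎

We can now prove the main result.

**Theorem 3.4** Suppose that the monotone problem (1) has a solution. Run Algorithm 2.1 with any $(x,s)$, any $\mu_0>0$ and any $\varepsilon\in(0,1/2]$. Let $L=\ln(1/\varepsilon)$, let $\Gamma$ be given by (2), and let $\kappa$ be the number of indices with $z_i<1/4$. Then the algorithm stops after at most

$$1+10L+90\sqrt{L\big(3\Gamma+\kappa\ln(2/\varepsilon)\big)}\ =\ O\big(\sqrt{1+\Gamma}\,\ln(1/\varepsilon)\big)$$

iterations. Its output satisfies (11) with $\theta_j=\varepsilon$.

**Proof** Since every $\theta_j\ge\varepsilon$, we have

$$\sum_j(1-\tau_j)\le\sum_j\ln(1/\tau_j)\le L.$$

So at most $10L$ iterations have $\tau_j\le0.9$. At most one has $\theta_{j+1}=\varepsilon$.

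Consider any other iteration. Every $\tau$ slightly below $\tau_j$ exceeds $0.9$, lies in the search interval and violates (6). By Theorem 2.5 and Lemmas 2.4 and 3.2, it satisfies $(1-\tau)(F(\tau\theta_j)-F(\theta_j))>1/4000$. Letting $\tau\uparrow\tau_j$ gives

$$(1-\tau_j)\big(F(\theta_{j+1})-F(\theta_j)\big)\ge1/4000.$$

The increments of $F$ over all iterations are nonnegative, and their sum is at most $F(\varepsilon)$. For any $N$ iterations of the present kind, the Cauchy-Schwarz inequality therefore gives

$$N\le\sqrt{4000\,L\,F(\varepsilon)}.$$

Lemma 3.3 and $\sqrt{8000}<90$ give the explicit bound. The asymptotic form follows from $\kappa\le4\Gamma$ and $\ln(2/\varepsilon)\le2L$. ∎

## 4. Choice of the Starting Point

We first consider a start that uses only a bound on the size of a solution.

**Corollary 4.1** If the input is $x=s=0$ and $\mu_0\ge\operatorname{tr}(x^*+s^*)/r$, then Algorithm 2.1 stops after $O(\sqrt r\ln(1/\varepsilon))$ iterations.

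**Proof** Here $x^0=s^0=\mu_0e$ and $z=(x^*+s^*)/\mu_0$. So $\Gamma\le\operatorname{tr}z+r\le2r$. ∎

Now let $v$ be a guess of $v^*=x^*-s^*$, for instance from a previously solved problem. Its positive and negative parts $\bar x,\bar s\in K$ are guesses of $x^*$ and $s^*$. Suppose that $v$ is invertible, so that $w=\bar x+\bar s\in K^0$. Let $g$ be the idempotent belonging to the positive spectral values of $v$, and put $g'=e-g$.

We give Algorithm 2.1 the input $(v,\mu_0^2v^{-1})$, which in general lies outside $K\times K$. A calculation in a frame of $v$ shows that Step 0 produces

$$x^0=\bar x+\mu_0^2P(g')w^{-1},\qquad s^0=\bar s+\mu_0^2P(g)w^{-1}. \tag{16}$$

The nonzero spectral values of the guess are kept exactly, whatever $\mu_0$ is. This allows us to take $\mu_0$ large.

Write $J=J_1\times\dots\times J_n$, where $J_i$ has rank $r_i$. For SOCP, $r_i\le2$. Denote the blocks of $v$ by $v_{(i)}$, and let $\gamma_i$ be the smallest absolute spectral value of $v_{(i)}$. The relative error of the guess in the $i$-th cone is

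$$\delta_i=\|v_{(i)}-v^*_{(i)}\|/\gamma_i.$$

**Theorem 4.2** Let $v$ be invertible, and put $u=P(g)P(w^{-1/2})x^*+P(g')P(w^{-1/2})s^*$. The start (16) satisfies

$$\Gamma\le\|u^{1/2}-e\|^2+\frac{\|v-v^*\|^2}{4\mu_0^2},\qquad\|u^{1/2}-e\|^2\le\sum_{i=1}^n\min\{\delta_i^2,\sqrt{r_i}\,\delta_i\}. \tag{17}$$

Its distance from $M$ is at most $\|v-v^*\|+\mu_0^2\|v^{-1}\|$. In particular, for SOCP with $\mu_0\ge\|v-v^*\|$, the number of iterations is

$$O\Big(\Big(1+\sum_{i=1}^n\min\{\delta_i^2,\delta_i\}\Big)^{1/2}\ln\frac1\varepsilon\Big).$$

**Proof** Put $E=\langle\bar x,s^*\rangle+\langle\bar s,x^*\rangle=-\langle x^*-\bar x,\,s^*-\bar s\rangle\ge0$. Then

$$\|v-v^*\|^2=\|x^*-\bar x\|^2+\|s^*-\bar s\|^2+2E\ge4E, \tag{18}$$

and the same holds in each block. The bound on the distance from $M$ follows from (16) and (18).

Let $\xi$ and $\zeta$ be the two terms of $z$ in (2). The elements $x^0,s^0,w,g$ share a frame, so $u=\xi_g+\zeta_{g'}$. Since $(x^0)^{-1}=s^0/\mu_0^2$ and $(s^0)^{-1}=x^0/\mu_0^2$, formula (16) gives

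$$\operatorname{tr}z=\operatorname{tr}u+E/\mu_0^2.$$

We claim that $\operatorname{tr}(a_g)^{1/2}\le\operatorname{tr}a^{1/2}$ for every $a\in K$. By continuity we may take $a\in K^0$. With $y=a^{1/2}$,

$$0\le\big\langle\big((a_g)^{1/2}-y_g\big)^2,\,y_g^{-1}\big\rangle=\langle a,y_g^{-1}\rangle-2\operatorname{tr}(a_g)^{1/2}+\operatorname{tr}y_g.$$

Lemma 3.1(i) gives $\langle a,y_g^{-1}\rangle\le\operatorname{tr}y$, and clearly $\operatorname{tr}y_g\le\operatorname{tr}y$. This proves the claim, which also holds for $g'$. As $\xi$ and $\zeta$ are orthogonal,

$$\operatorname{tr}z^{1/2}=\operatorname{tr}\xi^{1/2}+\operatorname{tr}\zeta^{1/2}\ge\operatorname{tr}u^{1/2}.$$

The first inequality in (17) now follows from $\Gamma=\operatorname{tr}z-2\operatorname{tr}z^{1/2}+r$ and (18).

For the second inequality, write

$$u-e=P(g)P(w^{-1/2})(x^*-\bar x)+P(g')P(w^{-1/2})(s^*-\bar s).$$

The two terms are orthogonal, and $P(w^{-1/2})$ has norm $1/\gamma_i$ on $J_i$. So (18) gives $\|(u-e)_{(i)}\|\le\delta_i$. Apply $(\sqrt a-1)^2\le\min\{(a-1)^2,|a-1|\}$ to the spectral values in each block. The iteration bound then follows from Theorem 3.4. ∎

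**Remark** For linear programming, $u_i=x_i^*/v_i$ if $v_i>0$, and $u_i=s_i^*/|v_i|$ if $v_i<0$. An index whose sign is guessed wrongly therefore contributes exactly $1$ to $\|u^{1/2}-e\|^2$, however large $|v_i^*|$ is. For every cone, overestimating $\mu_0$ affects the bound only through the logarithm, since the initial residual and gap grow at most quadratically in $\mu_0$.

The next corollary allows zero spectral values and measures accuracy in absolute terms.

**Corollary 4.3** Let $v\in J$ and $D>0$ be given, with $\|v-v^*\|\le D$ for some solution of (1). Let $\nu\in\{0,\dots,r\}$ be the largest integer such that the $\nu$ smallest squared spectral values of $v$ sum to at most $D^2$. For $\eta\in(0,D]$, Algorithm 2.1, with an input computed from $v$ and $D$, finds $x,s\in K$ with $\operatorname{dist}((x,s),M)\le\eta$ and $\langle x,s\rangle\le\eta^2$ in

$$O\big(\sqrt{1+\nu}\,\ln(4rD/\eta)\big)$$

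iterations.

**Proof** Put $R=D/\sqrt{\nu+1}$. By the maximality of $\nu$, at most $\nu$ spectral values of $v$ lie in $(-R,R)$. Move each of them to a nearest point of $\{-R,R\}$, and call the result $\tilde v$. Then $\|\tilde v-v^*\|\le D+\sqrt\nu R\le2D$.

Apply Theorem 4.2 to $\tilde v$ with $\mu_0=D$. It gives

$$\Gamma\le4D^2/R^2+1=4\nu+5.$$

The initial distance from $M$ is at most $2D+D^2\sqrt r/R\le4rD$, and $\langle x^0,s^0\rangle=rD^2$. Now use Theorem 3.4 with $\varepsilon=(\eta/(4rD))^2$. ∎

For example, if all spectral values of $v$ are $\pm1$ and $D=10$, then $\nu\le100$ for every $n$. Any one of these spectral values may still change sign within distance $D$, so the guess and the error bound do not determine the status of any cone.

Our last result shows that the exponent of $\Gamma$ in Theorem 3.4 cannot be lowered. It also shows that a small $\mu_0$ can spoil a good guess. We identify the three-dimensional second-order cone with the positive semidefinite $2\times2$ matrices through the Jordan isomorphism

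$$(x_0,x_1,x_2)\mapsto\begin{pmatrix}x_0+x_1&x_2\\x_2&x_0-x_1\end{pmatrix}.$$

**Theorem 4.4** Consider the SOCP $\min\{x_{22}:x_{11}=1,\ x_{12}=1,\ x\in K\}$, which is strictly primal and dual feasible. Use the start (16) with $v=\operatorname{diag}(1,-1)$, and take $\varepsilon=1/2$. Then $\Gamma\to\infty$ as $\mu_0\downarrow0$, and Algorithm 2.1 needs at least $1/(3\mu_0)\ge\sqrt\Gamma/5$ iterations.

**Proof** The set $M$ is given by $x_{11}=x_{12}=s_{22}=1$. The unique solution and the start are

$$x^*=\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad s^*=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\quad x^0=\operatorname{diag}(1,t_0),\quad s^0=\operatorname{diag}(t_0,1).$$

Hence $z=(1+1/t_0)e$ and $\Gamma=2(\sqrt{1+1/t_0}-1)^2\le2/\mu_0^2$. The set $M_\theta$ is given by $x_{11}=s_{22}=1$ and $x_{12}=1-\theta$.

By (11), $s^j\preceq1.02\,t_j(x^j)^{-1}$. Comparing the $(2,2)$ entries gives $\det x^j\le1.02\,t_0$. By Lemmas 2.1 and 2.3, $x^{j+1}\preceq\frac{100}{49}x^j$.

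For $a=(\theta_j-1,\,1)^T$ we have

$$a^Tx^ja=\det x^j,\qquad a^Tx^{j+1}a=(\theta_j-\theta_{j+1})^2+\det x^{j+1}.$$

Therefore

$$(\theta_j-\theta_{j+1})^2\le\tfrac{100}{49}\cdot1.02\,t_0<(1.5\,\mu_0)^2.$$

Since $\theta$ must fall from $1$ to $1/2$, at least $1/(3\mu_0)$ iterations are needed. ∎
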